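# Which ReLU Architectures Avoid Exploding and Vanishing Gradients at Every Input?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanin showed that a randomly initialized fully connected ReLU net has stable gradients at a fixed input exactly when the sum $\sum_j 1/n_j$ of its reciprocal widths stays bounded. We show that this criterion does not extend to all inputs at once, and we find the one that replaces it. For Gaussian weights and biases and non-decreasing widths, gradients are stable at all inputs simultaneously if and only if
$$\sum_{j\ge2}\frac{1}{j\sqrt{\log j}}\Big(\sum_{i\ge j}\frac1{n_i}\Big)^{1/2}<\infty .$$
This is the Salem–Zygmund condition from the theory of random Fourier series. For widths $n_j\approx j\log^aj$, it moves the threshold from $a=1$ to $a=2$. In between, gradients converge at almost every input but explode and vanish at exceptional ones. For nets of constant width $n$, depth $d$ and input dimension $n_0$, gradient norms are asymptotically preserved at all inputs if and only if $n\gg n_0d\log d$.

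## 1 Introduction

The exploding and vanishing gradient problem (EVGP) occurs when the derivatives computed by a deep net are too large or too small to be useful. Hanin [Han18] proved that in a random fully connected ReLU net with widths $n_j$, the fluctuations of the input-output Jacobian are exponential in
$$\beta=\sum_{j\ge1}\frac1{n_j}.$$
An infinite family of architectures therefore avoids the EVGP if and only if $\beta<\infty$.

This result concerns one input, chosen before the weights are drawn. Among the weaknesses listed in [Han18] is that it says nothing about the joint behavior of gradients over many inputs. We ask whether $\beta<\infty$ protects all inputs. It does not, and the relevant quantity is
$$\gamma=\sum_{j\ge2}\frac{1}{j\sqrt{\log j}}\Big(\sum_{i\ge j}\frac1{n_i}\Big)^{1/2}. \tag{1}$$
Our contributions are as follows.

1. **If $\beta<\infty$ but $\gamma=\infty$, gradients explode at some inputs and vanish at others.** For Gaussian nets this holds for every such sequence of widths, even when the input is one-dimensional (Theorem 1(ii)).

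2. **If $\gamma<\infty$, gradient norms converge uniformly over inputs.** We prove this for sub-Gaussian weights under a mild condition on the widths, which all non-decreasing sequences satisfy (Theorem 1(i)).

3. **At constant width, the threshold for preserving gradient norms at all inputs is $n\asymp n_0d\log d$** (Theorem 2).

### 1.1 Practical Implications

Take $n_j=\lceil j\log^a(j+1)\rceil$. Then $\beta<\infty$ if and only if $a>1$, while $\gamma<\infty$ if and only if $a>2$. For $1<a\le2$ the architecture passes both the annealed and the quenched tests of [Han18], and yet its gradients are unbounded. Multiplying all widths by a large constant makes $\beta$ as small as we like and leaves $\gamma$ infinite.

Unlike $\beta$, the quantity $\gamma$ depends on the order of the layers. It is smallest when the widths increase, so narrow layers should come first. For example, $n_j=j^2$ is stable at all inputs. Now move the layer of width $(2k)^2$ to depth $2^{2^k}$, for each $k\ge1$, and fill the other depths with the odd squares. The resulting net has the same widths and has $\gamma=\infty$.

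Our results have three limitations. The lower bounds require Gaussian weights and non-degenerate Gaussian biases. The sufficiency of $\gamma<\infty$ is not proved when some layers are super-polynomially narrower than earlier ones. Finally, we locate the thresholds but do not determine the rate of explosion beyond them.

## 2 Relation to Prior Work

At a fixed input, the picture in [Han18] was completed by Hanin and Nica [HN20]. They showed that the squared norm of the Jacobian applied to a vector is approximately log-normal, with log-variance $5\beta$ for Gaussian weights. Hanin and Rolnick [HR18] used martingales to study the lengths of activations. Hanin, Jeong and Rolnick [HJR22] bounded the distortion of curves, which is an average of gradient norms over inputs. Averages of this kind do not detect the exceptional inputs constructed here.

Bounds that hold uniformly over inputs appear in work on Lipschitz constants and adversarial examples [BGW21, BBC21, GSTV23]. The closest result we know is due to Dirksen, Finke, Geuchen, Stöger and Voigtlaender [DFG+25]. For zero biases and a scalar output, they show that the Euclidean Lipschitz constant has order $\sqrt{n_0\log d}$ when $n\gtrsim n_0d^6\log d$. Their lower bound uses Sudakov minoration, and the growth it detects persists at arbitrarily large width. We study an effect caused by finite width, at widths that are linear in the depth up to logarithms. Matzberger and Prochno [MP26] obtain uniform estimates for distances between activation vectors, rather than for Jacobians.

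Several ideas in our proofs come from elsewhere.

- The decorrelation of gradients at nearby inputs is the *shattering* described by Balduzzi et al. [BFL+17].
- A union bound over sparse changes of the activation pattern is used by Allen-Zhu, Li and Song [ALS19].
- Salem and Zygmund [SZ54] proved that $\sum_j\pm n_j^{-1/2}\cos jx$ almost surely converges uniformly when $\gamma<\infty$. Doubly exponential blocks and nested choices of points are standard in that subject [Kah85].
- The smooth maximum in Appendix B is a standard tool in Gaussian comparison [Cha05].

## 3 Defining the EVGP Over All Inputs

### 3.1 Entries vs. Norms

Let $J_d(x)$ be the input-output Jacobian of the first $d$ layers at the input $x$, with entries $Z_{p,q}(x)$. A single entry is a poor statistic to maximize over $x$, since the supremum of a single output's gradient grows with depth however wide the net is [DFG+25]. We therefore average over outputs. On each $\mathbb R^n$ we use the normalized inner product
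$$\langle y,z\rangle=\frac2n\sum_{i=1}^n y_iz_i,$$
and for $u\ne0$ we set
$$M_d(x,u)=\frac{\|J_d(x)u\|^2}{\|u\|^2}.$$
For a coordinate vector, $M_d(x,e_p)=\frac{n_0}{n_d}\sum_qZ_{p,q}(x)^2$. At every fixed input, $M_d$ has mean $1$.

### 3.2 Pointwise Exploding and Vanishing Gradients

Call $(x,u)$ *alive* if $J_d(x)u\ne0$ for all $d$. For Gaussian nets, a fixed pair is alive with probability $\prod_{j\ge1}(1-2^{-n_j})$. If $\beta<\infty$, this probability is positive, and on that event $M_d(x,u)$ almost surely has a limit in $(0,\infty)$. If $\beta=\infty$, then $M_d(x,u)\to0$ almost surely. These known facts are recalled in Lemma 3. By Fubini's theorem, they also hold at almost every input of a single random net.

### 3.3 Uniform Exploding and Vanishing Gradients

We say that an architecture with $\beta<\infty$ *avoids the EVGP uniformly* if the following holds almost surely. For every bounded $B\subset\mathbb R^{n_0}$ and every $\varepsilon>0$, there is an $L$ such that
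$$|M_d(x,u)-M_L(x,u)|\le\varepsilon M_L(x,u)\qquad\text{for all }d\ge L,\ x\in B,\ u\ne0. \tag{2}$$
Since $J_L$ takes finitely many values, (2) implies that $M_d$ converges uniformly on $B$ to a bounded limit. That limit is positive at every pair that is alive.

## 4 Notation and Main Results

### 4.1 Definition of Random Networks

Given widths $n_0,n_1,\dots$, let $h_0(x)=x$ and
$$\mathrm{act}_j(x)=W_jh_{j-1}(x)+\mathbf b_j,\qquad h_j(x)=\mathrm{ReLU}(\mathrm{act}_j(x)).$$
A neuron is *on* at $x$ if its pre-activation is positive. Let $D_j(x)$ be the diagonal $0$–$1$ matrix recording which neurons of layer $j$ are on, and put
$$J_j(x)=D_j(x)W_j\cdots D_1(x)W_1,\qquad J_0=I.$$
This is the Jacobian of $h_j$ wherever no pre-activation vanishes.

Along a segment parallel to $u$, each pre-activation is piecewise affine. Where it vanishes identically, the state of the neuron does not affect the derivative. Hence $J_j(x)u$ is the derivative of $h_j$ in the direction $u$ at all but finitely many points of the segment.

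**Definition 1 (Random nets).** All weights and biases are independent, and i.i.d. within each $W_j$ and each $\mathbf b_j$. The net is *admissible* if

1. all their laws are symmetric around $0$;
2. the entries of $\sqrt{n_{j-1}}\,W_j$ have variance $2$ and uniformly bounded sub-Gaussian norms;
3. the biases have uniformly bounded densities.

It is *Gaussian* if the weights are Gaussian and the biases are $N(0,\sigma^2)$ for a fixed $\sigma>0$.

These nets all belong to the class studied in [Han18]. We write $\mathcal F_j$ for the sigma algebra generated by the first $j$ layers, and
$$\beta_{L,d}=\sum_{L<j\le d}\frac1{n_j},\qquad N_j=n_1+\dots+n_j.$$
The widths are *tame* if $N_j\le(jn_j)^A$ for some $A\ge1$ and all $j\ge 1$. Non-decreasing sequences and polynomially bounded sequences are tame. Constants $c,C$ may change from line to line. They may depend on $\sigma$ and on the bounds in Definition 1.

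### 4.2 Results

**Theorem 1.** *Fix widths $n_0,n_1,\dots$ with $\beta<\infty$.*

*(i) If $\gamma<\infty$ and the widths are tame, then every admissible net avoids the EVGP uniformly.*

*(ii) Let $\gamma=\infty$, let the net be Gaussian, and fix $x_0$ and $u\ne0$. Almost surely on the event that $(x_0,u)$ is alive, every neighborhood of $x_0$ contains inputs $x^+$ and $x^-$ such that*
$$M_d(x^+,u)\to\infty,\qquad M_d(x^-,u)\to0 .$$
*Both $(x^\pm,u)$ are alive, and no pre-activation vanishes at either input.*

*In particular, a Gaussian net with tame widths avoids the EVGP uniformly if and only if $\gamma<\infty$.*

**Theorem 2.** *Consider a sequence of Gaussian nets with $n_1=\dots=n_d=n$ and $d\to\infty$, where $n$ and $n_0$ may vary arbitrarily with $d$. Let*
$$\mathcal D=\sup_{\|x\|\le1,\ u\ne0}|M_d(x,u)-1|.$$
*Then $\mathcal D\to0$ in probability if and only if $n/(n_0d\log d)\to\infty$. In that case, with probability tending to $1$,*
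$$c\sqrt{\frac{n_0d\log d}{n}}\le\mathcal D\le C\sqrt{\frac{n_0d\log(nd/n_0)}{n}} .$$

We prove Theorems 1 and 2 in Appendices C and D. They rest on two estimates at finite depth and width. The first says that controlling all inputs costs no more than controlling polynomially many.

**Theorem 3.** *Let the net be admissible and let $0\le L<d$. Suppose that $P\ge N_d/n_0$ and $\log P\ge C(1+n_0\beta_{0,d})$, and that*
$$\eta:=C\sqrt{n_0\beta_{L,d}\log P}\le1.$$
*With probability at least $1-3P^{-n_0}$,*
$$|M_j(x,u)-M_L(x,u)|\le\eta M_L(x,u)\qquad\text{for all }\|x\|\le P,\ u\ne0,\ L\le j\le d.$$

The second says that $m$ nearby inputs, once shattered, attain the deviation predicted by a union bound.

**Theorem 4.** *Let the net be Gaussian and let $\alpha\in(0,1]$. There are positive constants $R_0,\epsilon,c,C$, depending only on $\alpha$ and $\sigma$, with the following property. Let $0\le L<T<d$ and $s=\beta_{L,d}$, and suppose that*
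$$R\ge R_0,\qquad T-L\ge R^9,\qquad \beta_{T,d}\ge\alpha s,\qquad m\ge4,\qquad s\log m\le\epsilon .$$
*Fix $u$, and let $x_1,\dots,x_m$ be $\mathcal F_L$-measurable inputs such that, for all $a\ne b$,*
$$J_L(x_a)u\ne0,\qquad\|h_L(x_a)\|^2+\sigma^2\le R,\qquad R^{-4}\le\|h_L(x_a)-h_L(x_b)\|\le R^{-3}. \tag{3}$$
*Put $Y_{j,a}=M_j(x_a,u)/M_L(x_a,u)-1$. Given $\mathcal F_L$, with probability at least $1-C/\log m$,*
$$\max_aY_{d,a}\ge c\sqrt{s\log m},\qquad\min_aY_{d,a}\le-c\sqrt{s\log m},\qquad\max_a\max_{L\le j\le d}|Y_{j,a}|\le\tfrac12 .$$

We prove Theorems 3 and 4 in Appendices A and B.

## References

[ALS19] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[BBC21] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. arXiv:2106.12611.

[BFL+17] D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, B. McWilliams. The shattered gradients problem. arXiv:1702.08591.

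[BGW21] S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.

[Cha05] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.

[DFG+25] S. Dirksen, P. Finke, P. Geuchen, D. Stöger, F. Voigtlaender. Optimal estimates for the $\ell^p$-Lipschitz constants of deep random ReLU neural networks. arXiv:2506.19695.

[GSTV23] P. Geuchen, D. Stöger, T. Telaar, F. Voigtlaender. Upper and lower bounds for the Lipschitz constant of random neural networks. arXiv:2311.01356.

[Han18] B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? arXiv:1801.03744.

[HJR22] B. Hanin, R. Jeong, D. Rolnick. Deep ReLU networks preserve expected length. arXiv:2102.10492.

[HN20] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.

[HR18] B. Hanin, D. Rolnick. How to start training: the effect of initialization and architecture. arXiv:1803.01719.

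[Kah85] J.-P. Kahane. *Some Random Series of Functions.* 2nd ed., Cambridge, 1985.

[MP26] S. Matzberger, J. Prochno. The information cost of depth in random ReLU networks. arXiv:2612.30696.

[SZ54] R. Salem, A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Math.* 91, 1954.

[Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge, 2018.

## A Proof of Theorem 3

We use the following standard facts [Ver18, Chapters 2 and 4].

- A centered variable $\zeta$ with sub-exponential norm at most $K$ satisfies $\mathbb Ee^{\lambda\zeta}\le e^{C\lambda^2K^2}$ for $|\lambda|\le c/K$.
- The unit ball and the unit sphere in dimension $k$ have $\delta$-nets of size at most $(1+2/\delta)^k$.
- The norm of a linear map is at most twice its maximum on a $\frac12$-net of the sphere. The same holds for a quadratic form and a $\frac14$-net.

**Lemma 1.** *Let $x$ and $z$ be $\mathcal F_{j-1}$-measurable. Let $D$ be obtained from $D_j(x)$ by reversing the states of a fixed set of neurons. Given $\mathcal F_{j-1}$, the quantity $\|DW_jz\|^2$ is an average of $n_j$ independent variables with mean $\|z\|^2$ and sub-exponential norm at most $C\|z\|^2$. Moreover, for $k\ge1$,*
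$$\mathbb E\big[\|DW_jz\|^{2k}\,\big|\,\mathcal F_{j-1}\big]\le e^{Ck^2/n_j}\|z\|^{2k}.$$

*Proof.* Take $\|z\|=1$. The variables are $2(W_jz)_i^2D_{ii}$, where $(W_jz)_i$ is sub-Gaussian with variance $1$. Negating the weights and bias of neuron $i$ preserves their law and $(W_jz)_i^2$, and almost surely reverses $D_{ii}$. So each variable has mean $1$.

Their average $X$ satisfies $\mathbb Ee^{t(X-1)}\le e^{Ct^2/n_j}$ for $0\le t\le t_0:=cn_j$. If $k\le t_0$, use $X^k\le e^{k(X-1)}$. If $k>t_0$, use
$$X^k\le(k/t_0)^ke^{t_0X-k}\le e^{k^2/t_0}e^{t_0(X-1)}.\qquad\square$$

**Lemma 2.** *Reveal the neurons of layers $L+1,\dots,d$ one at a time, layer by layer. Attach to each neuron $\nu$ of layer $j$ a martingale difference $\zeta_\nu$ with conditional sub-exponential norm at most $C/n_j$. For $0<t\le1$, given $\mathcal F_L$, all partial sums of the $\zeta_\nu$ lie in $[-t,t]$ except with probability $2\exp(-ct^2/\beta_{L,d})$.*

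*Proof.* The sum of $n_j^{-2}$ over these neurons is $\beta_{L,d}$. Apply the maximal inequality to the exponential supermartingale with parameter $\lambda=\pm c't/\beta_{L,d}$. This parameter is allowed because $1/\beta_{L,d}\le n_j$ for every layer involved. $\square$

We turn to Theorem 3. Let $\mathcal Y$ be a $P^{-5}$-net of the ball $\|x\|\le P$ with $|\mathcal Y|\le P^{7n_0}$. For $y\in\mathcal Y$ and a set $S$ of neurons, define $J_j^S(y)$ like $J_j(y)$, but with the states of the neurons in $S$ reversed in the matrices $D_l(y)$.

The number of sets with $|S|\le9n_0$ is at most $P^{9n_0}(1+1/P)^{N_d}\le P^{10n_0}$. So there are at most $P^{17n_0}$ such pairs $(y,S)$. We claim that each of the following three events fails with probability at most $P^{-n_0}$.

**(a)** *For every $y\in\mathcal Y$, at most $8n_0$ neurons have pre-activation in $[-P^{-3},P^{-3}]$ at $y$.*

Reveal the biases in order and use their bounded densities. A given set of $8n_0$ neurons has this property with probability at most $(CP^{-3})^{8n_0}$. There are at most $P^{8n_0}$ such sets, and $P^{7n_0}(CP^{-2})^{8n_0}\le P^{-n_0}$.

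**(b)** *For every pair $(y,S)$ and every $j\le d$, we have $\|W_jJ^S_{j-1}(y)\|_{\rm op}\le P$.*

Let $S'$ be the symmetric difference of $S$ and layer $j$. For a unit vector $u$,
$$\|W_jJ_{j-1}^S(y)u\|^2=\|J_j^S(y)u\|^2+\|J_j^{S'}(y)u\|^2.$$
By Lemma 1 with $k=22n_0$, each term on the right exceeds $P^2/8$ with probability at most
$$\big(8P^{-2}e^{Ck\beta_{0,d}}\big)^k\le P^{-22n_0}.$$
Take a union bound over the two terms, the pairs $(y,S)$, the $d\le P^{2n_0}$ layers, and a $\frac12$-net of vectors $u$. This involves at most $P^{20n_0}$ events.

**(c)** *For every pair $(y,S)$, every $u$ and every $L\le j\le d$,*
$$\big|\|J_j^S(y)u\|^2-\|J_L^S(y)u\|^2\big|\le\eta\|J_L^S(y)u\|^2.$$

Condition on $\mathcal F_L$. Take a $\frac14$-net, of size at most $9^{n_0}$, of the unit sphere in the range of $J_L^S(y)$. Propagate each of its vectors through the later layers, stopping if the squared norm exceeds $2$. By Lemmas 1 and 2, the squared norm stays within $\eta/2$ of $1$ except with probability $2e^{-c\eta^2/\beta_{L,d}}\le P^{-20n_0}$. A union bound gives (c).

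Assume now that (a), (b) and (c) hold, and fix $y\in\mathcal Y$. We show by induction on $j$ that, for every $x$ with $\|x-y\|\le P^{-5}$, the states at $x$ and $y$ differ for at most $9n_0$ neurons in the first $j$ layers.

Suppose this holds for $j-1$, and let $l\le j$. At every point of the segment from $y$ to $x$, the matrix $J_{l-1}$ equals $J_{l-1}^S(y)$ for some $|S|\le9n_0$. Integrating (b) along the segment gives
$$\|\mathrm{act}_l(x)-\mathrm{act}_l(y)\|\le P^{-4}.$$
The squared changes of all pre-activations in the first $j$ layers therefore sum to at most $N_dP^{-8}$. A neuron that is not counted in (a) and changes its state contributes at least $P^{-6}$ to this sum. There are at most $N_dP^{-2}\le n_0$ such neurons, which completes the induction.

Thus for every $\|x\|\le P$ there is a pair $(y,S)$ with $J_j(x)=J_j^S(y)$ for all $j\le d$. The theorem follows from (c). $\square$

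## B Proof of Theorem 4

Throughout this appendix the net is Gaussian. We first record what one layer does to one input and to two inputs.

**Lemma 3.** *Let $x$ be $\mathcal F_{j-1}$-measurable with $J_{j-1}(x)u\ne0$. Given $\mathcal F_{j-1}$, the ratio $X_j=M_j(x,u)/M_{j-1}(x,u)$ has the law of $\frac2{n_j}\chi^2_B$, where $B\sim\mathrm{Bin}(n_j,\frac12)$. In particular,*
$$\mathbb EX_j=1,\qquad \operatorname{Var}X_j=\frac5{n_j},\qquad\mathbb P(X_j=0)=2^{-n_j},\qquad\mathbb E\sqrt{X_j}\le1-\frac c{n_j},$$
*and the statements of §3.2 hold.*

*Proof.* The symmetry used in Lemma 1 makes the state of neuron $i$ independent of $(W_jz)_i^2$. This gives the law and the first three formulas.

Since $\mathbb E(X_j-1)^4\le C/n_j^2$, Hölder's inequality gives $\mathbb E|X_j-1|\ge c/\sqrt{n_j}$. By Cauchy–Schwarz,
$$(\mathbb E|X_j-1|)^2\le4\,\mathbb E(\sqrt{X_j}-1)^2=8\,(1-\mathbb E\sqrt{X_j}).$$

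At a fixed input, the process $M_d$ has the law of a product of independent factors $X_j$. If $\beta<\infty$, both $\sum(X_j-1)$ and $\sum(X_j-1)^2$ converge almost surely. The product then has a finite limit, which is positive unless a factor vanishes. If $\beta=\infty$, the martingale $M_d$ converges and $\mathbb E\sqrt{M_d}\to0$, so the limit is $0$. $\square$

Put $H_j(x)=(h_j(x),\sigma)$, with squared norm $\|h_j(x)\|^2+\sigma^2$, and identify $z\in\mathbb R^{n_j}$ with $(z,0)$. Each neuron of the next layer is an independent standard Gaussian linear functional $G$ on this space. Its pre-activation at $x$ is $G(H_j(x))$.

Fix two inputs $x,x'$ and condition on $\mathcal F_{j-1}$. Let $h,H,v$ denote $h_{j-1}(x)$, $H_{j-1}(x)$ and a multiple of $J_{j-1}(x)u$, and use primes for $x'$. Let $\Delta=h'-h$, and let $\theta$ be the angle between $H$ and $H'$. A neuron of layer $j$ has different states at the two inputs on the event
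$$\mathcal E=\{G(H)G(H')<0\},$$
which has probability $p=\theta/\pi$. Define
$$Q(z,z')=\mathbb E[G(z)G(z')\mid\mathcal E],$$
taking $Q$ to be the inner product if $\theta=0$. A subscript $j$ denotes the same vectors one layer later.

**Lemma 4.** *We have $p\le\|\Delta\|/\sigma$ and $Q(z,z)\le2\|z\|^2$. If $\theta\le\pi/2$ and $z,z'$ are unit vectors orthogonal to $H$, then*
$$Q(z,z')\ge\tfrac32\big(\langle z,z'\rangle-\tfrac13\big). \tag{4}$$
*Moreover, for some $0\le\kappa\le p\|\Delta\|^2/2$, the conditional expectations in layer $j$ are*
$$\begin{aligned}
\mathbb E\|v_j\|^2&=\|v\|^2, & \mathbb E\langle v_j,v_j'\rangle&=\langle v,v'\rangle-pQ(v,v'),\\
\mathbb E\|H_j\|^2&=\|H\|^2+\sigma^2, & \mathbb E\langle h_j,v_j\rangle&=\langle h,v\rangle,\\
\mathbb E\|\Delta_j\|^2&=\|\Delta\|^2-2\kappa, & \mathbb E\langle h_j,\Delta_j\rangle&=\langle h,\Delta\rangle+\kappa .
\end{aligned}\tag{5}$$

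*Proof.* If $\|\Delta\|<\sigma$, then $\theta$ is acute and $\sin\theta\le\|\Delta\|/\sigma$. This gives the bound on $p$, which is trivial otherwise.

The component of $G$ orthogonal to the plane of $H,H'$ is independent of $\mathcal E$. The component in the plane has mean squared length $2$, and its length is independent of its direction. Hence $Q(z,z)\le2\|z\|^2$.

Given $\mathcal E$, that direction is, up to sign, uniform on an arc of length $\theta$ with one end at the normal to $H$. For $\theta\le\pi/2$ we have $\frac2\theta\int_0^\theta\cos^2\phi\,d\phi\ge1$. So $Q(z,z)\ge\|z\|^2$ whenever $z\perp H$. For unit vectors $z,z'\perp H$, polarization gives
$$4Q(z,z')\ge\|z+z'\|^2-2\|z-z'\|^2=6\langle z,z'\rangle-2,$$
which is (4).

The symmetry $G\mapsto-G$ gives
$$2\,\mathbb E\big[G(z)G(z')\mathbf 1_{\{G(H)>0,\,G(H')>0\}}\big]=\langle z,z'\rangle-pQ(z,z').$$
All of (5) follows from this identity and its special case $H'=H$, with $\kappa=-pQ(H,H')$. On $\mathcal E$ we have $0\le-G(H)G(H')\le G(\Delta)^2/4$, which gives the bounds on $\kappa$. $\square$

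We now prove Theorem 4. Condition on $\mathcal F_L$ and shift indices so that $L=0$. We write $o(1)$ for a quantity that can be made arbitrarily small by decreasing $\epsilon$ and increasing $R_0$.

**Step 1: uniform control of the noise.** Let $v_{j,a}$ be the derivative in direction $u$ at $x_a$, scaled so that $\|v_{0,a}\|=1$. Put
$$e_{j,ab}=\frac{h_j(x_b)-h_j(x_a)}{\|h_0(x_b)-h_0(x_a)\|},\qquad\Lambda_j=R+j\sigma^2.$$
Let $\tau$ be the first $j$ at which some $\|v_{j,a}\|^2$, $\|e_{j,ab}\|^2$ or $\|H_j(x_a)\|^2/\Lambda_j$ exceeds $2$.

Consider the at most $5m^2$ sequences
$$\langle v_{j,a},v_{j,b}\rangle,\quad\|e_{j,ab}\|^2,\quad\frac{\|h_j(x_a)\|^2}{\Lambda_j},\quad\frac{\langle h_j(x_a),v_{j,a}\rangle}{\sqrt{\Lambda_j}},\quad\frac{\langle h_j(x_a),e_{j,ab}\rangle}{\sqrt{\Lambda_j}},$$
where $a=b$ is allowed in the first. For each sequence, let $\xi_j$ be its $j$th term minus the conditional expectation of that term given $\mathcal F_{j-1}$. Set $\xi_j=0$ for $j>\tau$.

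For $j\le\tau$, the coordinates of $v_j$, $e_j$ and $h_j/\sqrt{\Lambda_j}$ are bounded in absolute value by conditionally Gaussian variables with mean $0$ and variance at most $2$. So each $\xi_j$ is a sum of contributions from single neurons, to which Lemma 2 applies.

For a suitable absolute constant $C_1$, put $\eta=C_1\sqrt{s\log m}=o(1)$. There is then an event $\Omega$ of probability at least $1-1/m$ on which all these partial sums, taken neuron by neuron, lie in $[-\eta,\eta]$. On $\Omega$, summation by parts gives
$$\Big|\sum_{i\le j}c_i\xi_i\Big|\le2\eta c_j\qquad\text{whenever }0\le c_1\le\dots\le c_j. \tag{6}$$
This holds pathwise, so the $c_i$ may be random.

Work on $\Omega$ and suppress the indices $a,b$. For $j\le\min(\tau,d)$, (5) and (6) give
$$\big|\|v_j\|^2-1\big|\le\eta,\qquad\|e_j\|^2\le1+\eta,\qquad\big|\|H_j\|^2-\|H_0\|^2-j\sigma^2\big|\le2\eta\Lambda_j.$$
Hence $\tau>d$, and $|Y_{j,a}|\le\eta\le\frac12$ for all $j$ and $a$. For $j\ge j_0:=\lceil R^2\rceil$ we also obtain
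$$\|H_j\|^2\ge\Lambda_j/2,\qquad|\langle h_j,v_j\rangle|\le\sqrt R+2\eta\sqrt{\Lambda_j}=o(1)\|H_j\|. \tag{7}$$

**Step 2: shattering.** Fix $a\ne b$. Let $p_j$ be the probability $p$ of Lemma 4 for layer $j$, and let $\rho_j=\langle v_{j,a},v_{j,b}\rangle$. We show that, on $\Omega$,
$$|\rho_j|\le0.9\qquad\text{for }T\le j\le d. \tag{8}$$
By (3) and Step 1, $\|\Delta_j\|\le2R^{-3}$. So $p_j\le2R^{-3}/\sigma$ for all $j$, and all the angles $\theta$ are $o(1)$.

We first claim that
$$\sum_{j_0<j\le T}p_j\ge\tfrac18. \tag{9}$$
Suppose not. The first $j_0$ layers contribute $o(1)$, so $\sum_{j\le T}p_j\le\frac16$. For $j_0\le j\le T$, the last line of (5), together with (6) and (7), gives
$$\|e_j\|^2\ge1-\eta-\tfrac13\ge\tfrac12,\qquad|\langle h_j,e_j\rangle|\le\sqrt R+2\eta\sqrt{\Lambda_j}+1\le\tfrac12\|H_j\|.$$
The component of $e_j$ orthogonal to $H_j(x_a)$ thus has norm at least $\frac12$. By (3), $H_j(x_b)$ is at distance at least $R^{-4}/2$ from the line spanned by $H_j(x_a)$. Therefore
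$$p_{j+1}\ge\frac{R^{-4}}{2\pi\sqrt{2\Lambda_T}}\qquad\text{for }j_0\le j<T.$$
These terms sum to at least $cR^{-4}\sqrt T\ge c\sqrt R$. This is a contradiction for large $R_0$, and (9) follows.

Now let $j>j_0$. By (7) and the smallness of $\theta$, both $v_{j-1,a}$ and $v_{j-1,b}$ are within $o(1)$ of unit vectors orthogonal to $H_{j-1}(x_a)$. Since $|Q(z,z')|\le2\|z\|\|z'\|$, inequality (4) gives, for either sign,
$$\pm Q(v_{j-1,a},v_{j-1,b})\ge\tfrac32(\pm\rho_{j-1}-0.34).$$
By (5),
$$\pm\rho_j-0.34\le\big(1-\tfrac32p_j\big)(\pm\rho_{j-1}-0.34)\pm\xi_j .$$
Iterate this from $j_0$. The coefficient of $\pm\xi_i$ is $\prod_{i<l\le j}(1-\frac32p_l)$, which is non-decreasing in $i$ and at most $1$. For $j\ge T$, (6) and (9) therefore give
$$\pm\rho_j\le0.34+e^{-3/16}(0.66+\eta)+2\eta\le0.888+3\eta .$$
This proves (8).

**Step 3: one of the inputs gains.** For a neuron $\nu$ in layer $j$, let
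$$\zeta_{\nu,a}=\frac1{n_j}\Big(2G_\nu(v_{j-1,a})^2\,\mathbf 1_{\{G_\nu(H_{j-1}(x_a))>0\}}-\|v_{j-1,a}\|^2\Big)\mathbf 1_{\{j\le\tau\}} .$$
Let $S_{\nu,a}$ be the partial sums over $\nu$. On $\Omega$ they are bounded by $\eta$, and their final value is $Y_{d,a}$. Write $\mathbb E_\nu$ for the expectation given all neurons before $\nu$.

For $j\le\tau$, the part of $n_j(\zeta_{\nu,a}-\zeta_{\nu,b})$ that is even in $G_\nu$ is the centered version of $G_\nu(v_{j-1,a})^2-G_\nu(v_{j-1,b})^2$. Even and odd parts are orthogonal. So on $\Omega$, for $j>T$ and $a\neq b$, (8) gives
$$n_j^2\,\mathbb E_\nu(\zeta_{\nu,a}-\zeta_{\nu,b})^2\ge2\|v_{j-1,a}\|^4+2\|v_{j-1,b}\|^4-4\rho_{j-1}^2\ge\tfrac12. \tag{10}$$

Set
$$\lambda=\frac{\log m}{4\eta},\qquad F_\nu=\log\Big(\frac1m\sum_ae^{\lambda S_{\nu,a}}\Big).$$
Then $\lambda/n_j\le\lambda s=o(1)$ and $\lambda^2s=\log m/(16C_1^2)$. Let $\mu_a$ be the probability weights proportional to $e^{\lambda S_{\nu-1,a}}$. On $\Omega$,
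$$\mu_a\le e^{2\lambda\eta}/m=m^{-1/2}\le\tfrac12,\qquad\text{so}\qquad\sum_{a\ne b}\mu_a\mu_b\ge\tfrac12 .$$

Put $\bar\zeta=\sum_a\mu_a\zeta_{\nu,a}$ and $z_a=\lambda(\zeta_{\nu,a}-\bar\zeta)$. The increment $f_\nu=F_\nu-F_{\nu-1}$ equals
$$f_\nu=\lambda\bar\zeta+\log(1+V),\qquad V=\sum_a\mu_a(e^{z_a}-1-z_a)\ge0 .$$
Each $z_a$ has conditional sub-exponential norm at most $C\lambda/n_j=o(1)$. By Jensen's inequality, $\mathbb E_\nu V^2\le C(\lambda/n_j)^4$. Hence, on the whole probability space,
$$\mathbb E_\nu f_\nu\ge0,\qquad\mathbb E_\nu f_\nu^2\le C\lambda^2/n_j^2.$$
Using $\log(1+V)\ge V-V^2/2$ and $e^z-1-z\ge z^2/2+z^3/6$, we also get
$$\mathbb E_\nu f_\nu\ge\frac{\lambda^2}4\sum_{a,b}\mu_a\mu_b\,\mathbb E_\nu(\zeta_{\nu,a}-\zeta_{\nu,b})^2-C\frac{\lambda^3}{n_j^3}.$$
By (10), the right side is at least $\lambda^2/(20n_j^2)$ on $\Omega$ when $j>T$. Thus $\sum_\nu\mathbb E_\nu f_\nu\ge\alpha\lambda^2s/20$ on $\Omega$.

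The martingale $\sum_\nu(f_\nu-\mathbb E_\nu f_\nu)$ has variance at most $C\lambda^2s$. By Chebyshev's inequality, its absolute value is at most $\alpha\lambda^2s/40$ except with probability $C/\log m$. On the intersection of this event with $\Omega$, the final value $F$ of $F_\nu$ satisfies
$$\max_aY_{d,a}\ge F/\lambda\ge\alpha\lambda s/40=c\sqrt{s\log m}.$$
The same argument applied to $-\zeta_{\nu,a}$ bounds the minimum. $\square$

## C Proof of Theorem 1

Put
$$t_k=2^{2^k},\qquad s_k=\beta_{t_k,t_{k+1}},\qquad g_k=\sqrt{2^ks_k}.$$
The sum of $1/(j\sqrt{\log j})$ over the block $t_k<j\le t_{k+1}$ has order $2^{k/2}$. For $j$ in this block,
$$\sqrt{s_{k+1}}\le\Big(\sum_{i\ge j}\frac1{n_i}\Big)^{1/2}\le\sum_{l\ge k}\sqrt{s_l}.$$
Hence $\gamma<\infty$ if and only if $\sum_kg_k<\infty$.

### C.1 Proof of (i)

Group the layers into the intervals $I_k=\{j:t_k<N_j\le t_{k+1}\}$, and let $s_k'=\sum_{j\in I_k}1/n_j$. Let $A$ be the tameness exponent, choose an integer $r$ with $2^r\ge4A$, and let $j\in I_k$ with $k\ge r$.

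If $n_j\le j^3$, then $j\le N_j\le j^{4A}$, so $t_{k-r}<j\le t_{k+1}$. If $n_j>j^3$, then $N_j\le n_j^{4A/3}$, so $1/n_j\le j^{-3/2}t_k^{-3/(8A)}$. Thus
$$s_k'\le s_{k-r}+\dots+s_k+3t_k^{-3/(8A)},$$
and $\sum_k\sqrt{2^ks_k'}<\infty$.

For all large $k$ with $I_k$ non-empty, apply Theorem 3 with $(L,d]=I_k$ and $P=t_{k+1}$. The resulting errors $\eta_k\le C\sqrt{n_02^ks_k'}$ are summable, and so are the failure probabilities. By Borel–Cantelli, the conclusion of Theorem 3 almost surely holds for all large $k$. Multiplying the factors $1\pm\eta_k$ gives (2). $\square$

### C.2 Proof of (ii)

Take $\|u\|=1$, and write $v_j(x)=J_j(x)u$ and $M_j(x)=M_j(x,u)$. In this proof, constants may also depend on $\beta$ and $x_0$. We construct $x^+$ by applying Theorem 4 on a sequence of shrinking scales.

**Choice of stages.** Call $k\ge6$ *good* if $12g_k\ge g_{k-1}+\dots+g_{k-6}$. The indices $6\le k\le K$ that are not good contribute at most half of $\sum_{k\le K}g_k$. So the sum of $g_k$ over good indices diverges, and it still diverges in some residue class modulo $7$.

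Let $k_1<k_2<\cdots$ be the good indices in that class beyond a large number $k_0$. Put
$$L_i=t_{k_i-6},\qquad T_i=t_{k_i}=L_i^{64},\qquad d_i=t_{k_i+1}\le L_{i+1},\qquad s^{(i)}=\beta_{L_i,d_i}.$$
For good $k$ and $1\le l\le6$, we have $s_{k-l}\le144\cdot2^ls_k$. Hence $\beta_{T_i,d_i}\ge\alpha s^{(i)}$ for an absolute constant $\alpha>0$.

With $\epsilon$ from Theorem 4, let
$$m_i=\big\lfloor\min\{L_i,\ e^{\epsilon/s^{(i)}}\}\big\rfloor.$$
The intervals $(L_i,d_i]$ are disjoint and $\beta<\infty$. Therefore
$$\sum_i\frac1{\log m_i}\le C\sum_i\big(2^{-k_i}+s^{(i)}\big)\to0\qquad\text{as }k_0\to\infty, \tag{11}$$
while
$$\sum_i\sqrt{s^{(i)}\log m_i}\ge c\sum_i\min\{1,g_{k_i}\}=\infty. \tag{12}$$

**A tree of inputs.** Let $\mathcal G_0=\{x_0\}$. The *children* of $x\in\mathcal G_{i-1}$ are the points $x+aL_i^{-14}u$ with $1\le a\le m_i$, and all such children form $\mathcal G_i$. These sets are deterministic, and $|\mathcal G_{i-1}|\le L_1\cdots L_{i-1}\le L_i$.

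For deterministic inputs $x,x'$, Lemma 4 gives $\mathbb E\|\Delta_j\|^2\le\|x-x'\|^2$, and Lemma 3 gives $\mathbb E\|v_j\|^4\le e^{5\beta}$. By Lemma 4 again, the conditional drift of $\|v_j(x)-v_j(x')\|^2$ in one layer is at most $4\|\Delta\|\|v\|\|v'\|/\sigma$. Hölder's inequality yields
$$\mathbb E\|v_j(x)-v_j(x')\|^2\le Cj\|x-x'\|. \tag{13}$$

Write $L=L_i$. Let $\mathcal A_i\in\mathcal F_L$ be the event that the following hold for every $x\in\mathcal G_{i-1}$ and every child $x'$ of $x$.

1. $\|H_L(x')\|^2\le L^4$.
2. $\|v_j(x')-v_j(x)\|\le L^{-2}$ for all $j\le L$.
3. The average of $\|v_L(\cdot)-v_L(x)\|$ over the segment from $x'-L^{-14}u$ to $x'$ is at most $L^{-2}$.

There are at most $L^2$ pairs $(x,x')$. We have $\mathbb E\|H_L(x')\|^2\le CL$ by (5), and each norm in items 2 and 3 has mean at most $CL^{-6}$ by (13). Markov's inequality gives $\mathbb P(\mathcal A_i^c)\le C/L_i$.

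Suppose that $\mathcal A_i$ holds and that $x\in\mathcal G_{i-1}$ satisfies
$$2/L_i\le\|v_{L_i}(x)\|\le L_i/2. \tag{14}$$
Integrate $v_L$ between two distinct children of $x$ and use item 3. Their images under $h_L$ are then at a distance between $L^{-16}$ and $L^{-12}$. Together with items 1 and 2, this shows that the children of $x$ satisfy (3) with $R=L^4$. Also $T_i-L\ge R^9$, so Theorem 4 applies to them.

**Selection.** Put $y_0=x_0$. Let $y_i$ be the child of $y_{i-1}$ that maximizes $M_{d_i}/M_{L_i}$, with ties broken in a fixed way and with $0/0=1$. Call the maximal ratio $r_i$. The point $y_i$ is $\mathcal F_{d_i}$-measurable.

Let $\Pi_j$ be the product of the ratios $M_l(y_i)/M_{l-1}(y_i)$ over all $i\ge1$ and all layers $l\le j$ with $d_i<l\le L_{i+1}$. By Lemma 3, $\Pi_j$ is a martingale with mean $1$ and $\mathbb E\Pi_j^2\le\exp(5\beta_{L_1,\infty})$.

Consider the following four conditions.

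- $L_1^{-1/2}\le M_{L_1}(x_0)\le L_1^{1/2}$.
- Every $\mathcal A_i$ holds.
- $\frac12\le\Pi_j\le2$ for all $j$.
- For every $i$ such that the children of $y_{i-1}$ satisfy (3) at layer $L_i$ with $R=L_i^4$, the conclusion of Theorem 4 holds for them.

The probability that $(x_0,u)$ is alive and one of these conditions fails tends to $0$ as $k_0\to\infty$. This follows, in order, from Lemma 3, the bound on $\mathbb P(\mathcal A_i^c)$, Doob's inequality, and (11).

Assume that all four hold. We check by induction that $y_{i-1}$ satisfies (14) for every $i$. We have the factorization
$$M_{L_i}(y_{i-1})=M_{L_1}(x_0)\,\Pi_{L_i}\prod_{l<i}r_l\,\frac{M_{L_l}(y_l)}{M_{L_l}(y_{l-1})}. \tag{15}$$
If (14) holds at the earlier stages, then each $r_l$ lies in $[\frac12,\frac32]$. By item 2, each fraction in (15) is $1+O(1/L_l)$, so their product lies in $[\frac12,2]$. Hence
$$2^{-i-1}L_1^{-1/2}\le M_{L_i}(y_{i-1})\le2^{i+1}L_1^{1/2}.$$
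This implies (14) when $k_0$ is large.

Theorem 4 therefore succeeds at every stage, and $r_i\ge1+c\sqrt{s^{(i)}\log m_i}$. By (12), $\prod_ir_i=\infty$. By (15), the bound on $\Pi_j$, and the last conclusion of Theorem 4,
$$M_j(y_i)\asymp M_{L_1}(x_0)\prod_{l<i}r_l\qquad\text{for }L_i\le j\le L_{i+1}. \tag{16}$$

**The limiting input.** The points $y_i$ converge to a point $x^+$ with $\|x^+-y_i\|\le2L_{i+1}^{-13}$.

Fix a neuron. Its pre-activation lies within $L_{i+1}^{-2}$ of zero at some point of $\mathcal G_i$ with probability at most $C/L_{i+1}$. By Borel–Cantelli, this happens for only finitely many $i$. The pre-activation is a Lipschitz function of the input, so almost surely it does not vanish at $x^+$.

This holds for all neurons. So each $J_j$ is constant near $x^+$, and $v_j(x^+)=\lim_lv_j(y_l)$. For $L_i\le j\le L_{i+1}$, item 2 gives
$$\|v_j(x^+)-v_j(y_i)\|\le\sum_{l>i}L_l^{-2}\le2L_{i+1}^{-2}.$$
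By (16), $\|v_j(y_i)\|^2\ge c2^{-i}L_1^{-1/2}$, so this error is negligible. Thus $M_j(x^+)/M_j(y_i)\to1$ as $j\to\infty$. It follows that $(x^+,u)$ is alive and that $M_j(x^+)\to\infty$.

To construct $x^-$, choose the minimizing child at each stage. Then
$$\tfrac12\le r_i\le1-c\sqrt{s^{(i)}\log m_i},$$
so $\prod_ir_i=0$ by (12). The rest of the argument is unchanged.

Finally, both points lie within $2L_1^{-13}$ of $x_0$. By Fatou's lemma, almost surely on the event that $(x_0,u)$ is alive, the construction succeeds for infinitely many $k_0$. This gives such points in every neighborhood of $x_0$. $\square$

## D Proof of Theorem 2

Suppose first that $t:=n/(n_0d)$ satisfies $t/\log d\to\infty$. Apply Theorem 3 with $L=0$ and $P=nd/n_0=td^2$. Here $n_0\beta_{0,d}=1/t$, so the hypotheses hold for large $d$. With probability tending to $1$,
$$\mathcal D\le C\sqrt{\log(td^2)/t}\to0.$$
This proves sufficiency and the upper bound.

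Next suppose only that $s=d/n\to0$. Put $L=0$, $T=\lfloor d/2\rfloor$, $R=T^{1/9}$ and $\alpha=\frac12$. By comparing volumes, the ball of radius $R^{-3}/2$ around $0$ contains at least $(R/2)^{n_0}$ points at mutual distances at least $R^{-4}$. Keep
$$m=\big\lfloor\min\{(R/2)^{n_0},\ e^{\epsilon/s}\}\big\rfloor$$
of them. These points satisfy (3), and $m\to\infty$. By Theorem 4, with probability tending to $1$,
$$\mathcal D\ge c\sqrt{s\log m}\ge c'\min\Big\{1,\sqrt{\frac{n_0d\log d}{n}}\Big\}.$$
This proves the lower bound, and it proves necessity along any subsequence on which $d/n\to0$.

It remains to consider a subsequence on which $d/n$ is bounded below. There, Lemma 3 gives $\mathbb E\sqrt{M_d(0,u)}\le e^{-cd/n}$, which is bounded away from $1$. So $M_d(0,u)$ does not tend to $1$ in probability, and $\mathcal D$ does not tend to $0$. $\square$
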